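\documentclass[prx,notitlepage,onecolumn,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=black]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Op}{\operatorname{Op}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Ex}{\operatorname{Ex}}

\begin{document}

\title{A Cubic Lower Bound on Continuous-Variable State Tomography\\
using Collective Gaussian Measurements with Feed-Forward}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Gaussian optics can store many copies of an unknown state, interfere and squeeze them, and measure them adaptively. We ask whether these abilities make tomography cheaper than it is with ordinary homodyne shadows. Consider $M$-mode states with fewer than $N$ photons per mode, let $D=N^M$, let $\epsilon$ be the target error in trace norm, and put $\ell=\log(D/\epsilon)$. Assuming $N\geq\ell^3$ and $\epsilon\leq c^M\ell^{-3}$ for a universal constant $c$, we prove that every Gaussian protocol needs more than $D^3/(\ell^{25M}\epsilon^2)$ copies in the worst case. No limit is placed on quantum memory, squeezing or feed-forward. Local homodyne shadows need $\mathcal{O}(256^MD^3/\epsilon^2)$ copies. In this regime, and for fixed $M$, they are therefore optimal among all Gaussian protocols up to logarithmic factors, although unrestricted joint measurements need only $\mathcal{O}(D^2/\epsilon^2)$ copies. Below our bound, the worst-case success probability is at most $\exp(-D^2/\ell^{4M})$. As a consequence, the bound survives the addition of non-Gaussian detectors, sources and gates whose outputs total at most $D^2/\ell^{5M}$ qubits. The proof combines the monogamy of Gaussian steering with the Park--Pham theorem on thresholds.
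\end{abstract}
\maketitle

\section{Introduction}

The number of copies needed to learn a quantum state depends on which measurements are available. In dimension $D$ and at error $\epsilon$ in trace norm, a joint measurement of all copies needs $\Theta(D^2/\epsilon^2)$ of them~\cite{OW,Haah}. Measuring the copies one at a time requires $\Theta(D^3/\epsilon^2)$, even if the measurements are chosen adaptively~\cite{CHLLS}.

In continuous-variable (CV) systems, many joint measurements are comparatively easy. Beam splitters and squeezers entangle modes deterministically, and homodyne outcomes can be fed forward to control later operations~\cite{Weedbrook}. Optical tomography nevertheless proceeds one copy at a time~\cite{Lvovsky}. Gandhari, Albert, Gerrits, Taylor and Gullans~\cite{Gandhari} analyzed the standard protocols as classical shadows~\cite{HKP} and showed that $\mathcal{O}(N^{13/3}\log N)$ homodyne samples suffice, at fixed precision, for one mode with cutoff $N$. Related upper bounds appear in Refs.~\cite{Becker,Yang}. Reference~\cite{Gandhari} left lower bounds open, and asked how the sample complexity changes when local measurements are replaced by global, entangled ones.

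In this paper, we address both questions, in trace norm, for the whole of Gaussian optics. A protocol may hold all copies at once, entangle all of their modes with any number of Gaussian ancillas, and let each homodyne outcome determine what is done to the remaining modes. Let $\mathcal{S}$ be the set of $M$-mode states with fewer than $N\geq2$ photons in each mode, let $0<\epsilon\leq1/2$, and write
\begin{equation}
D=N^M,\qquad \ell=\log(D/\epsilon).
\end{equation}
Our lower bounds hold in the regime
\begin{equation}\label{eq:regime}
N\geq\ell^3,\qquad \epsilon\leq c^M\ell^{-3},
\end{equation}
where $c>0$ is a universal constant. For fixed $M$ and large $N$, this includes every $\epsilon$ from order $(\log N)^{-3}$ down to $\exp(-N^{1/4})$. It does not include constant $\epsilon$.

Our main result, Theorem~\ref{thm:main}, is that in this regime every Gaussian protocol for $\mathcal{S}$ needs more than $D^3/(\ell^{25M}\epsilon^2)$ copies. The same holds if any of the copies may instead be measured individually in an arbitrary way, for example by displaced photon counting or parity. An elementary estimate shows that local homodyne shadows with independent random phases need only $\mathcal{O}(256^MD^3/\epsilon^2)$ copies. For a fixed number of modes, the simplest Gaussian protocol is thus within logarithmic factors of the best one.

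We then ask how much non-Gaussianity is needed to do better, counted by the number of qubits that non-Gaussian devices output. In the regime~\eqref{eq:regime}, the cubic bound persists up to $D^2/\ell^{5M}$ such qubits, whereas $\mathcal{O}(D^2\ell)$ of them allow the unrestricted rate. Table~\ref{tab:summary} summarizes these results.

\begin{table}[t]
\centering
\begin{tabular}{|l c c|}
\hline
Protocol & Copies & Reference\\
\hline\hline
Arbitrary adaptive measurements of single copies & $D^3/\epsilon^2$ & \cite{CHLLS}\\
Arbitrary measurements of $t\leq D^2$ copies at a time & $D^3/(\sqrt{t}\,\epsilon^2)$ & \cite{CLL,Nayak}\\
Arbitrary measurement of all copies & $D^2/\epsilon^2$ & \cite{OW,Haah}\\
\hline
Local homodyne shadows & $D^3/\epsilon^2$ & Theorem~\ref{thm:homodyne}\\
Gaussian operations on all copies, with feed-forward & $D^3/\epsilon^2$ & Theorem~\ref{thm:main}\\
The same, with non-Gaussian cost at most $D^2/\ell^{5M}$ & $D^3/\epsilon^2$ & Theorem~\ref{thm:assisted}\\
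\hline
\end{tabular}
\caption{Worst-case sample complexity of tomography in trace norm. The last three rows are for fixed $M$, in the regime~\eqref{eq:regime}, and up to powers of $\ell$.}
\label{tab:summary}
\end{table}

To our knowledge, the best previous lower bound for this problem was the generic $\Omega(D^2/\epsilon^2)$; see Ref.~\cite{Mele} for CV tomography with unrestricted measurements. The stronger bounds of Refs.~\cite{CHLLS,CLL,Nayak} limit the number $t$ of copies measured together, and reduce to the generic bound once $t\geq D^2$. The closest earlier result is due to Chen \textit{et al.}~\cite{Chen26}, who proved that Gaussian measurements need $\Omega(M^3/\epsilon^2)$ copies to learn an $M$-mode \emph{Gaussian} state. Unrestricted measurements need $\Theta(M^2/\epsilon^2)$ for that task~\cite{ChenOpt}. Their proof simulates the measurement using classical samples from the Wigner function~\cite{Mari}. Such a sample reveals position and momentum together, whereas our extra factor of $D$ comes from the impossibility of doing so. We therefore have to apply the uncertainty principle to each copy, in the presence of arbitrary Gaussian entanglement with all the others. The resulting separation already occurs for one mode. It adds sample-optimal tomography of general states to the tasks that Gaussian operations cannot perform, alongside distillation and error correction for Gaussian states and noise~\cite{Eisert,Giedke,Niset}.

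The argument runs as follows. We perturb a thermal state by about $D^2$ narrow bumps in phase space. The likelihood of any measurement record is then an average over a Gaussian Wigner function of all the copies. Because the perturbation is weak, it acts as though it were carried by a sparse random set of copies. Monogamy implies that such a set can locate one of its members to within a small fraction of a Planck cell only with the help of a few partners. We show that these partners can be chosen with little overlap. Each copy then contributes about as much information as it would if it were measured alone.

Section~\ref{sec:general} proves this as a general statement about Gaussian states. In Sec.~\ref{sec:applications}, we derive the lower bound and the matching guarantee for homodyne shadows. Non-Gaussian resources are treated in Sec.~\ref{sec:assisted}, and Sec.~\ref{sec:outlook} discusses what remains open.

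\section{Gaussian Protocols: General case}\label{sec:general}

One copy consists of $M$ modes with quadratures $\hat z=(\hat x_1,\hat p_1,\ldots,\hat x_M,\hat p_M)$ and $[\hat z_k,\hat z_l]=i\Omega_{kl}$. We use the same symbol $\Omega$ for the block-diagonal symplectic form on several copies. The Weyl quantization of a phase-space function is defined through the Wigner function by $\Tr[\sigma\Op(f)]=\int W_\sigma f$, and on one copy it obeys $\|\Op(f)\|_2^2=(2\pi)^{-M}\|f\|_2^2$. Norms are Schatten norms for operators and Lebesgue norms for functions. For vectors, $|\cdot|$ is the Euclidean norm and $|\cdot|_\infty$ is the maximum norm.

The Wigner function of a Gaussian state is a normal density. Its covariance $\Sigma>0$ satisfies the uncertainty principle $\Sigma+i\Omega/2\geq0$, that is,
\begin{equation}\label{eq:uncertainty}
\|\Sigma^{-1/2}\Omega\Sigma^{-1/2}\|_\infty\leq2 .
\end{equation}
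We write $\tau_n=(n+1)^{-1}(1+1/n)^{-\hat n}$ for the single-mode thermal state with mean photon number $n$, where $\hat n$ is the number operator.

\subsection{Protocols and their likelihoods}

A \textit{Gaussian protocol} receives $T$ copies of a state and performs an arbitrary but bounded number of steps. Each step appends a vacuum mode, applies a Gaussian unitary to all modes present, discards a mode, or measures a mode destructively by homodyne detection. The choice of step may be any measurable function of earlier outcomes and of classical randomness. The \textit{record} $y$ consists of all outcomes and all randomness, and the estimate $\hat\rho$ is any measurable function of $y$. This model includes Gaussian channels, heterodyne detection and weak quadrature measurements.

A \textit{hybrid protocol} may, in addition, take any copy that no earlier step has touched and measure it destructively with an arbitrary POVM. Every Gaussian protocol is hybrid, as is every protocol of Ref.~\cite{Gandhari}. The next lemma is a form of the standard correspondence between Gaussian operations and Gaussian states~\cite{Giedke}.

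\begin{lemma}\label{lem:likelihood}
Let $\tau=\tau_n^{\otimes M}$, and let $\mu$ be the law of the record of a hybrid protocol on input $\tau^{\otimes T}$. There are states $G_y$ of $T$ copies with the following properties. Each $G_y$ is the tensor product of a Gaussian state on some of the copies and single-copy states on the others. If $O\geq0$ is bounded and $\Tr(\tau O)=1$, then on input $(\tau^{1/2}O\tau^{1/2})^{\otimes T}$ the record has law $\Tr(G_yO^{\otimes T})\,\mu(dy)$.
\end{lemma}
\begin{proof}
Purify each thermal mode to a two-mode squeezed vacuum, and run the protocol without touching the reference modes. Let $G_y$ be the transpose, in the Fock basis, of the state of the reference modes conditioned on $y$. Each Gaussian step maps a Gaussian state to a Gaussian state for every value of its outcome. An untouched copy and its reference are in a product state with everything else, so measuring that copy splits off a single-copy factor. Transposition preserves this structure. Finally, applying $O^{\mathsf T}$ to the reference of a copy and tracing the reference out leaves $\tau^{1/2}O\tau^{1/2}$. This operation commutes with the protocol, which gives the stated law.
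\end{proof}

We now choose the operators $O$. Fix an integer $n\geq2$ and put $m=n^M$ and $d=m^2$. For each of the $d$ points $a$ of the grid $(3/\sqrt n)\{1,\ldots,n\}^{2M}$, and for $\theta\in\mathbb{R}^d$, define
\begin{equation}
b_a(z)=e^{-n|z-a|^2},\qquad B_a=\Op(b_a),\qquad f_\theta=\sum_a\theta_ab_a,\qquad A_\theta=\sum_a\theta_aB_a .
\end{equation}
On each mode, $B_a$ is a displaced version of
\begin{equation}\label{eq:Toperator}
\frac1{1+n}\left(\frac{1-n}{1+n}\right)^{\hat n}.
\end{equation}
Up to normalization, this is the $T$-operator~\cite{Wunsche} used for photon-counting shadows in Ref.~\cite{Gandhari}, at parameter $1/n$. From Eq.~\eqref{eq:Toperator} and $\sum_{k\in\mathbb Z}e^{-9(x-k)^2}\leq\sqrt2$, we get
\begin{equation}\label{eq:bumps}
\|b_a\|_1=\pi^M/m,\qquad \sum_ab_a(z)\leq2^M,\qquad \|B_a\|_\infty\leq1/m .
\end{equation}
The matrix $\Tr(B_aB_{a'})$ is $(4n)^{-M}$ times the $2M$th tensor power of the matrix $e^{-9(j-k)^2/2}$. By diagonal dominance the latter has spectrum in $[0.97,1.03]$, so
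\begin{equation}\label{eq:gram}
(2\pi)^{-M}|\theta|^2/m\leq\Tr A_\theta^2\leq|\theta|^2/m .
\end{equation}

For the rest of this section, fix a Gaussian state $G$ of $T$ copies. Let $z=(z_1,\ldots,z_T)$, with $z_i\in\mathbb R^{2M}$, be a classical random vector distributed according to its Wigner function, and let $\Sigma$ be its covariance. We call the indices $i\in[T]$ \textit{sites}. Our goal is a lower bound on the Laplacian of $\log L$, where
\begin{equation}\label{eq:L}
L(\theta)=\Tr\left[G\,(1+A_\theta)^{\otimes T}\right]=\E\prod_{i=1}^T\bigl(1+f_\theta(z_i)\bigr).
\end{equation}
In this section $\ell$ may be any number such that $T\leq e^{3\ell}$, $m\leq e^\ell$, and $\ell/M$ exceeds a sufficiently large universal constant. The notation $\mathcal O(\cdot)$ hides universal constants only.

\subsection{Monogamy}

For $J\subseteq[T]$, let $\Sigma_{i|J}$ be the covariance of $z_i$ conditioned on $z_{J\setminus\{i\}}$. This is conditioning of classical normal variables, so the result does not depend on the values conditioned on. We say that $J$ \textit{resolves} $i$ if
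\begin{equation}
\det\Sigma_{i|J}<4^{-2M}.
\end{equation}
For comparison, the vacuum has determinant $2^{-2M}$. If $J$ resolves $i$, so does every superset of $J$.

A site can be resolved, for instance by a partner with which it shares strong two-mode squeezing. Monogamy of Gaussian steering~\cite{Reid,Lami} implies that two disjoint sets cannot both resolve it. We need a version in which the two sets share a common part $H$. Call $i\notin H$ \textit{exposed} by $H$ if $J\cup H$ resolves $i$ with probability greater than $1/2$, where $J$ contains each site outside $H$ independently with probability $1/4$. Let $\Ex(H)$ be the set of exposed sites.

\begin{lemma}\label{lem:monogamy}
(a) Let $I,J,J',H$ be pairwise disjoint. If both $J\cup H$ and $J'\cup H$ resolve every $i\in I$, then $|I|\leq4M|H|$.

(b) Every $H\subseteq[T]$ satisfies $|H\cup\Ex(H)|\leq200M|H|$.
\end{lemma}
\begin{proof}
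(a) For $i\in I$, put $V=\Sigma_{i|J\cup H}$ and $V'=\Sigma_{i|J'\cup H}$. The $2M\times2M$ matrix $V^{-1/2}\Omega V'^{-1/2}$ has determinant greater than $4^{2M}$, so it has a singular value greater than $4$. Rescaling the corresponding singular vectors gives $u_i,u_i'\in\mathbb R^{2M}$ with
\[
u_i^{\mathsf T}\Omega u_i'=1,\qquad u_i^{\mathsf T}Vu_i\leq\tfrac14,\qquad u_i'^{\mathsf T}V'u_i'\leq\tfrac14 .
\]
The residual $u_i\cdot(z_i-\E[z_i\,|\,z_{J\cup H}])$ is an affine function of $z$ with variance at most $1/4$. Let $Y$ be the matrix whose $i$th column is the coefficient vector of this function. Define $Y'$ in the same way from $u_i'$ and $J'\cup H$. Then $\|\Sigma^{1/2}Y\|_2^2$ and $\|\Sigma^{1/2}Y'\|_2^2$ are at most $|I|/4$. H\"older's inequality and Eq.~\eqref{eq:uncertainty} give
\[
\|Y^{\mathsf T}\Omega Y'\|_1\leq|I|/2 .
\]
Column $i$ of $Y$ is supported on $\{i\}\cup J\cup H$, and column $j$ of $Y'$ on $\{j\}\cup J'\cup H$. Since $\Omega$ is block diagonal, $Y^{\mathsf T}\Omega Y'$ is the identity plus a contribution from $H$, which has rank at most $2M|H|$. It therefore acts as the identity on a subspace of dimension at least $|I|-2M|H|$. Hence $|I|-2M|H|\leq|I|/2$.

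(b) Assign each site outside $H$ independently and uniformly to one of four classes $J_0,\ldots,J_3$. For $i\in\Ex(H)$, let $k_i$ be the number of the sets $J_1\cup H$, $J_2\cup H$, $J_3\cup H$ that resolve $i$. Then $3/2<\E k_i\leq1+2\Pr(k_i\geq2)$, so $\Pr(k_i\geq2)>1/4$. Moreover, $k_i$ is independent of the class of $i$. For some assignment, at least $|\Ex(H)|/16$ exposed sites therefore lie in $J_0$ and have $k_i\geq2$. At least a third of these are resolved by the same pair of sets. Part (a) gives $|\Ex(H)|/48\leq4M|H|$.
\end{proof}

\subsection{Shields in a sparse set of copies}

A random set $S$ is \textit{$p$-spread} if $\Pr(U\subseteq S)\leq p^{|U|}$ for every fixed set $U$. No independence is assumed. We use the following consequence of the Park--Pham theorem, formerly the Kahn--Kalai conjecture~\cite[Theorem~1.1]{ParkPham}.

\begin{quote}
There is a universal $c_1\in(0,1)$ for which the following holds with $p_0=c_1/\ell$. Let $\mathcal F$ be an increasing family of subsets of a set of at most $e^{3\ell}$ elements. Suppose that a subset containing each element independently with probability $1/4$ belongs to $\mathcal F$ with probability at most $1/2$. Then there is a family $\mathcal G$ with $\sum_{U\in\mathcal G}p_0^{|U|}\leq1/2$ such that every member of $\mathcal F$ contains a member of $\mathcal G$.
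\end{quote}

Put $q=\lceil4\ell\rceil$. Given $S\subseteq[T]$ and $i\in S$, a \textit{shield} for $i$ is a set $C$ such that
\begin{equation}
i\in C\subseteq S,\qquad |C|\leq q,\qquad S\setminus C\ \text{does not resolve}\ i .
\end{equation}
We need every site to have a shield, and we need no site to lie in too many of them. The second requirement is the harder one, because the overused sites depend on $S$. To meet it, we condition on a maximal overrepresented set, a device from work on sunflowers and spread approximations~\cite{ALWZ,KZ}.

\begin{lemma}\label{lem:shields}
Let $S\subseteq[T]$ be $(p_0/8)$-spread. With probability at least $1-3e^{-\ell}$, one can choose a shield $C_i$ for every $i\in S$ so that each $C_i$ intersects $C_j$ for only $\mathcal O(\ell^5)$ sites $j$.
\end{lemma}
\begin{proof}
\textit{Step 1: one site and a fixed set to avoid.} Fix $H$ and $i\notin H\cup\Ex(H)$. Let $S$ be any random set for which $S\setminus H$ is $(p_0/e)$-spread. We claim that
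\begin{equation}\label{eq:onesite}
\Pr(i\in S\text{ and $i$ has no shield disjoint from }H)\leq2e^{-q}.
\end{equation}
Since $i$ is not exposed, the Park--Pham theorem applies to $\mathcal F=\{J\subseteq[T]\setminus H: J\cup H\text{ resolves }i\}$. The members of the resulting family $\mathcal G$ are nonempty. Take a maximal collection of pairwise disjoint members of $\mathcal G$ contained in $S\setminus H$, and let $C'$ be its union. Then $S\setminus(H\cup C')$ contains no member of $\mathcal G$, so it is not in $\mathcal F$. By monotonicity, $S\setminus C'$ does not resolve $i$. If $i\in S$, the set $C'\cup\{i\}$ is thus a shield disjoint from $H$ unless $|C'|\geq q$. A union bound over disjoint collections of total size at least $q$ gives
\[
\Pr(|C'|\geq q)\leq e^{-q}\prod_{U\in\mathcal G}\bigl(1+p_0^{|U|}\bigr)\leq e^{1/2-q},
\]
which proves Eq.~\eqref{eq:onesite}.

Now let $S$ be as in the lemma. Since $\Ex(\emptyset)=\emptyset$, every site of $S$ has a shield, except with probability $2Te^{-q}\leq2e^{-\ell}$.

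\textit{Step 2: all sets to avoid at once.} Fix $H$ of size $h$ and put $k=4\ell(h+1)$. Let $\mathcal B_H$ be the event that more than $\ell^2(h+1)$ sites of $S$ have no shield disjoint from $H$. We claim that $\Pr(\mathcal B_H)\leq e^{-k}$.

Suppose otherwise. Choose a set $K$, maximal under inclusion, with
\[
\Pr(K\subseteq S\,|\,\mathcal B_H)\geq(ep_0/8)^{|K|};
\]
the empty set satisfies this inequality. The left side is at most $e^k(p_0/8)^{|K|}$, so $|K|\leq k$. Condition on both $\mathcal B_H$ and $K\subseteq S$. By maximality, $S\setminus K$ is then $(ep_0/8)$-spread, and $ep_0/8\leq p_0/e$. Apply Eq.~\eqref{eq:onesite} to this conditional law, with $H'=H\cup K$ in place of $H$. Since $2Te^{-q}<1$, with positive conditional probability every site of $S$ outside $H'\cup\Ex(H')$ has a shield disjoint from $H'$. By Lemma~\ref{lem:monogamy}, the number of remaining sites is at most $200M(h+k)\leq\ell^2(h+1)$. This contradicts $\mathcal B_H$ and proves the claim.

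The probability that some $\mathcal B_H$ occurs is therefore at most $\sum_{h\geq0}T^he^{-4\ell(h+1)}\leq e^{-\ell}$.

\textit{Step 3: choosing the shields.} Fix $S$ such that every site has a shield and no $\mathcal B_H$ occurs. We assign shields in rounds. Let $I$ be the set of sites still unassigned at the start of a round, and suppose $|I|\geq4\ell^2$. Call a site \textit{full} once it lies in $\lceil4q\ell^2\rceil$ of the shields chosen in this round. Go through $I$, giving each site a shield that avoids the currently full sites whenever such a shield exists.

The set $H$ of sites that are full at the end of the round has size at most $|I|/(4\ell^2)$. A site left unassigned has no shield disjoint from $H$. There are at most $\ell^2(|H|+1)\leq|I|/2$ such sites. After at most $5\ell$ rounds fewer than $4\ell^2$ sites remain, and we give them arbitrary shields. Every site then lies in $\mathcal O(\ell^4)$ shields, and every shield has $\mathcal O(\ell)$ elements.
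\end{proof}

\subsection{Curvature of the likelihood}

We can now prove the central estimate. Put
\begin{equation}\label{eq:eta}
\kappa=\frac{p_0}{16},\qquad \eta=\frac{2^{-M}\kappa}{2q},
\end{equation}
so that $\eta$ is of order $2^{-M}\ell^{-2}$. Let $\Delta=\sum_a\partial^2/\partial\theta_a^2$.

\begin{lemma}\label{lem:curvature}
For every Gaussian state $G$ of $T$ copies and every $\theta$ with $|\theta|_\infty\leq\eta$,
\begin{equation}\label{eq:curvature}
\Delta\log L(\theta)\geq-\ell^{17M}\,\frac Tm .
\end{equation}
\end{lemma}
\begin{proof}
\textit{Step 1: passing to a sparse set.} We treat the weakness of the perturbation as a random erasure of sites, as in percolation arguments for noisy circuits~\cite{Aharonov}. Write $1+f_\theta=(1-\kappa)+\kappa w$ with $w=1+f_\theta/\kappa$. By Eq.~\eqref{eq:bumps}, $|w-1|\leq1/(2q)$. With $w_S=\prod_{i\in S}w(z_i)$, expanding the product in Eq.~\eqref{eq:L} gives
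\[
L=\sum_{S\subseteq[T]}\kappa^{|S|}(1-\kappa)^{T-|S|}L_S,\qquad L_S=\E\,w_S .
\]
At the given $\theta$, draw $S$ with probability proportional to its term in this sum. Then
\[
\Pr(U\subseteq S)=\frac1L\,\E\Bigl[\prod_{i\in U}\kappa w(z_i)\prod_{i\notin U}(1+f_\theta(z_i))\Bigr]\leq(2\kappa)^{|U|},
\]
so $S$ is $(p_0/8)$-spread. Differentiating the sum twice gives
\begin{equation}\label{eq:mixture}
\Delta\log L=\E_S\,\Delta\log L_S+\sum_a\Var_S(\partial_a\log L_S)\geq\E_S\,\Delta\log L_S .
\end{equation}

For fixed $S$, let $\langle g\rangle=\E[g\,w_S]/L_S$, which is an expectation under a probability measure. Put $s_{ia}=b_a(z_i)/w(z_i)\in[0,2]$. Since $w$ is affine in $\theta$,
\begin{equation}\label{eq:laplacian}
\kappa^2\Delta\log L_S=\sum_a\Bigl[\sum_{i\neq j}\langle s_{ia}s_{ja}\rangle-\Bigl\langle\sum_is_{ia}\Bigr\rangle^2\Bigr],
\end{equation}
where $i$ and $j$ range over $S$. The bracket is a variance minus $\sum_i\langle s_{ia}^2\rangle$. For every $S$ we therefore have
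\begin{equation}\label{eq:trivial}
\kappa^2\Delta\log L_S\geq-2^{M+2}T .
\end{equation}
We improve this by a factor of about $m$ when $S$ has shields $C_i$ as in Lemma~\ref{lem:shields}. The plan is to replace $s_{ia}$ by a much smaller function that depends only on $z_{C_i}$ and has nearly the same correlations with the rest of $S$.

\textit{Step 2: a low-pass filter.} Let $\Phi_\beta$ be the Fej\'er probability density on $\mathbb R$, whose Fourier transform is $(1-|k|/\beta)_+$. We use the de la Vall\'ee Poussin kernel
\[
v=\frac{\ell^4\Phi_{\ell^4}-\ell\,\Phi_\ell}{\ell^4-\ell}.
\]
Its transform $\hat v$ is $1$-Lipschitz, takes values in $[0,1]$, equals $1$ on $[-\ell,\ell]$ and vanishes outside $[-\ell^4,\ell^4]$. We have $\|v\|_\infty\leq\ell^4$ and $\|v\|_1\leq1+3\ell^{-3}$, so $\|v\|_1^r\leq2$ for $r\leq\ell^2$.

Let $\varphi$ be the standard normal density and $h=\varphi-\varphi*v$. The transform $\hat h=e^{-k^2/2}(1-\hat v)$ vanishes on $[-\ell,\ell]$. The Cauchy--Schwarz inequality and Plancherel's theorem give $\|h\|_1\leq\|\hat h\|_2+\|\hat h'\|_2=\mathcal O(e^{-\ell^2/4})$. Replacing one factor at a time, we obtain
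\begin{equation}\label{eq:filter}
\|\varphi^{\otimes r}-(\varphi*v)^{\otimes r}\|_1\leq2r\|h\|_1\leq\delta:=e^{-10\ell}\qquad(r\leq\ell^2).
\end{equation}

\textit{Step 3: filtering inside a shield.} Fix $i\in S$, and write $C=C_i$ and $r=2M|C|\leq\ell^2$. Conditioned on $z_{S\setminus C}$, the vector $z_C$ equals its conditional mean plus $\Gamma\xi$, where $\xi$ is standard normal in $\mathbb R^r$ and $\Gamma$ is a fixed matrix. Order site $i$ first and take $\Gamma$ lower triangular. Then $z_i$ depends only on the first $2M$ coordinates of $\xi$, through the leading block $\Gamma_1$. Because $C$ is a shield,
\[
|\det\Gamma_1|=(\det\Sigma_{i|S\setminus C})^{1/2}\geq4^{-M}.
\]
Any product of at most $q$ factors $w(z_j)$ lies in $[1/2,2]$. In particular, $g_a(z_C)=s_{ia}w_C$ satisfies $0\leq g_a\leq2b_a(z_i)$. Define
\begin{equation}\label{eq:t}
t_{ia}=\frac1{w_C}\int_{\mathbb R^r}g_a(z_C+\Gamma u)\,v^{\otimes r}(u)\,du .
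\end{equation}
This is a function of $z_C$ alone. By Eq.~\eqref{eq:filter}, the conditional expectation of $(s_{ia}-t_{ia})w_C$ given $z_{S\setminus C}$ has absolute value at most $2\delta$. Since $\E\,w_{S\setminus C}\leq2L_S$, every bounded function $\Psi$ of $z_{S\setminus C}$ satisfies
\begin{equation}\label{eq:replace}
|\langle(s_{ia}-t_{ia})\Psi\rangle|\leq4\delta\|\Psi\|_\infty .
\end{equation}

Next, take absolute values in Eq.~\eqref{eq:t} and integrate out all but the first $2M$ coordinates of $u$. This gives
\[
|t_{ia}|\leq8\int_{\mathbb R^{2M}}b_a(z_i+\Gamma_1u)\,|v^{\otimes2M}(u)|\,du .
\]
The bound on $\|v\|_1$ yields $|t_{ia}|\leq16$ and $\sum_a|t_{ia}|\leq2^{M+4}$. The bound on $\|v\|_\infty$ yields $|t_{ia}|\leq8\ell^{8M}\|b_a\|_1/|\det\Gamma_1|\leq8(4\pi\ell^8)^M/m$. Multiplying the last two estimates, we find that pointwise
\begin{equation}\label{eq:small}
\sum_at_{ia}^2\leq\ell^{9M}/m .
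\end{equation}

\textit{Step 4: summing over pairs.} Write $i\sim j$ if $C_i\cap C_j\neq\emptyset$, which includes $i=j$. Two applications of Eq.~\eqref{eq:replace} give each of
\begin{align*}
|\langle s_{ia}s_{ja}\rangle-\langle t_{ia}t_{ja}\rangle|&\leq72\delta\qquad(i\not\sim j),\\
|\langle s_{ia}\rangle\langle s_{ja}\rangle-\langle t_{ia}\rangle\langle t_{ja}\rangle|&\leq72\delta\qquad(\text{all }i,j).
\end{align*}
In Eq.~\eqref{eq:laplacian}, the terms $\langle s_{ia}s_{ja}\rangle$ with $i\sim j$ are nonnegative and can be dropped. Hence
\begin{align*}
\kappa^2\Delta\log L_S
&\geq\sum_a\Bigl[\sum_{i\not\sim j}\langle t_{ia}t_{ja}\rangle-\Bigl\langle\sum_it_{ia}\Bigr\rangle^2\Bigr]-144\,\delta dT^2\\
&=\sum_a\Bigl[\Bigl\langle\Bigl(\sum_it_{ia}\Bigr)^2\Bigr\rangle-\Bigl\langle\sum_it_{ia}\Bigr\rangle^2\Bigr]-\sum_{i\sim j}\sum_a\langle t_{ia}t_{ja}\rangle-144\,\delta dT^2 .
\end{align*}
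The first sum in the last line consists of variances. The second has $\mathcal O(\ell^5T)$ pairs $(i,j)$, each contributing at most $\ell^{9M}/m$ by Eq.~\eqref{eq:small} and the Cauchy--Schwarz inequality. Also, $\delta dT\leq e^{-5\ell}\leq1/m$. We conclude that $\kappa^2\Delta\log L_S\geq-\mathcal O(\ell^{9M+5})\,T/m$.

The remaining sets $S$ have probability at most $3e^{-\ell}\leq3/m$, and for them we use Eq.~\eqref{eq:trivial}. Since $\kappa^{-2}=\mathcal O(\ell^2)$, Eq.~\eqref{eq:mixture} gives $\Delta\log L\geq-\mathcal O(\ell^{9M+7})\,T/m$, which implies Eq.~\eqref{eq:curvature}.
\end{proof}

Positivity of the Wigner function would not be enough for this lemma. If each $z_i$ were fixed at the center of a bump, $\Delta\log L$ would be of order $-T$.

\section{Applications}\label{sec:applications}

Lemma~\ref{lem:curvature} holds for every Gaussian state, and so for every measurement record separately. We therefore never need to follow the adaptive choices that produced the record.

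\subsection{Lower bound for Gaussian protocols}

Let $P_N$ project onto the Fock states $|0\rangle,\ldots,|N-1\rangle$, and let $P=P_N^{\otimes M}$. Assume Eq.~\eqref{eq:regime} and set
\begin{equation}\label{eq:parameters}
n=\Bigl\lfloor\frac N{40\ell}\Bigr\rfloor,\qquad \gamma=c_2^{-M}\epsilon\sqrt\ell,\qquad R_\theta=\tau^{1/2}(1+A_\theta)\tau^{1/2},\qquad Z_\theta=\Tr R_\theta ,
\end{equation}
where $c_2\in(0,1)$ is a universal constant fixed in Appx.~\ref{app:family}. The constant $c$ is chosen last. Since $\ell>1$, Eq.~\eqref{eq:regime} implies $\ell\geq M\log(1/c)$. Taking $c$ small therefore makes $\ell/M$ as large as we need, and also ensures that
\begin{equation}\label{eq:sizes}
n\geq N/\ell^2\geq\ell,\qquad 5\gamma\sqrt\ell\leq\eta\leq1/16 .
\end{equation}
We will use $m\leq D\leq e^\ell$ and $\epsilon\geq e^{-\ell}$ without comment. The hard states are the truncations $\rho_\theta=PR_\theta P/\Tr(PR_\theta P)$. Their properties follow from direct calculations, which are given in Appx.~\ref{app:family}.

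\begin{lemma}\label{lem:family}
Assume Eq.~\eqref{eq:regime}. Then $\|A_\theta-PA_\theta P\|_\infty\leq e^{-9\ell}$ whenever $|\theta|_\infty\leq1$. Moreover, there is a set $\Theta\subseteq[-\gamma,\gamma]^d$, of at least half the volume of that cube, such that for all $\theta,\theta'\in\Theta$:

(a) $\|A_\theta\|_\infty\leq5\gamma\sqrt\ell$ and $\rho_\theta\in\mathcal S$;

(b) $\rho_\theta\leq(1+e^{-8\ell})R_\theta/Z_\theta$;

(c) $\|\rho_\theta-\rho_{\theta'}\|_1\leq2\epsilon$ implies $|\theta-\theta'|\leq\gamma\sqrt d/100$.
\end{lemma}

As in Ref.~\cite{CHLLS}, we show that no record can concentrate the posterior distribution on a small set. Here this follows from a mean-value inequality.

\begin{theorem}\label{thm:main}
There is a universal $c>0$ with the following property. Suppose that $N\geq\ell^3$ and $\epsilon\leq c^M\ell^{-3}$. For every hybrid protocol, and in particular every Gaussian protocol, that uses
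\begin{equation}\label{eq:budget}
T\leq\frac{D^3}{\ell^{25M}\epsilon^2}
\end{equation}
copies, there is a state $\rho\in\mathcal S$ on which
\[
\Pr\bigl(\|\hat\rho-\rho\|_1\leq\epsilon\bigr)\leq\exp\bigl(-D^2/\ell^{4M}\bigr).
\]
\end{theorem}
\begin{proof}
Equation~\eqref{eq:budget} gives $T\leq e^{3\ell}$, so Sec.~\ref{sec:general} applies. Let
\[
\mathcal Q=\{\theta:\ |\theta|_\infty\leq\eta,\ \|A_\theta\|_\infty\leq1/4\}.
\]
For $\theta\in\mathcal Q$, the operator $R_\theta/Z_\theta$ is a state. By Lemma~\ref{lem:likelihood}, the record obtained from $T$ copies of it has $\mu$-density
\[
p_\theta(y)=Z_\theta^{-T}\,\Tr\left[G_y(1+A_\theta)^{\otimes T}\right].
\]

\textit{Curvature.} Fix $y$ and let $u(\theta)=\log p_\theta(y)$, so that $|u|\leq T$ on $\mathcal Q$. The Gaussian factor of $G_y$ is covered by Lemma~\ref{lem:curvature}. For a single-copy factor $\sigma$, the upper bound in Eq.~\eqref{eq:gram} implies $\sum_a(\Tr\sigma B_a)^2\leq1/m$, and hence $\Delta\log(1+\Tr\sigma A_\theta)\geq-2/m$. The term $-T\log Z_\theta$ is convex because $Z_\theta$ is affine. Thus $\Delta u\geq-\Lambda$ on $\mathcal Q$, where $\Lambda=\ell^{17M}T/m$. Since $m\geq D/\ell^{2M}$,
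\begin{equation}\label{eq:Lambda}
\Lambda\gamma^2\leq\frac{\ell^{19M}T\epsilon^2}m\leq\frac{D^3}{\ell^{6M}m}\leq m^2=d .
\end{equation}

\textit{Mean-value inequality.} Fix $\theta\in\Theta$, and let $\beta_s$ be a standard Brownian motion in $\mathbb R^d$. Let $\mathcal E$ be the event that $\theta+\beta_s\in\mathcal Q$ for all $s\leq\gamma^2$. A given coordinate of $\beta_s$ reaches absolute value $4\gamma\sqrt\ell$ in this time with probability at most $2e^{-8\ell}$. By Eq.~\eqref{eq:bumps}, $\sum_a(PB_aP)^2\leq1$. L\'evy's maximal inequality and the tail bound for matrix Gaussian series~\cite[Theorem~4.1]{Tropp} then show that $\|PA_{\beta_s}P\|_\infty$ reaches $4\gamma\sqrt\ell$ with probability at most $4De^{-8\ell}$. If neither happens, Eq.~\eqref{eq:sizes} and Lemma~\ref{lem:family} give $|\theta+\beta_s|_\infty\leq\eta$ and $\|A_{\theta+\beta_s}\|_\infty\leq2\eta+e^{-9\ell}<1/4$ throughout. Therefore
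\[
\Pr(\mathcal E^c)\leq(2d+4D)e^{-8\ell}\leq\frac1{2T}.
\]
Apply It\^o's formula to $u(\theta+\beta_s)$, stopped at time $\gamma^2$ or on leaving $\mathcal Q$. Using $|u|\leq T$ and Eq.~\eqref{eq:Lambda}, we get
\[
u(\theta)\leq\E[u(\theta+\beta_{\gamma^2})\,|\,\mathcal E]+2T\Pr(\mathcal E^c)+\Lambda\gamma^2/2
\leq\E[u(\theta+\beta_{\gamma^2})\,|\,\mathcal E]+1+d/2 .
\]
Let $\varphi_\gamma$ be the density of $\beta_{\gamma^2}$, and define its envelope $\bar\varphi(\theta')=\sup_{|\vartheta|_\infty\leq\gamma}\varphi_\gamma(\theta'-\vartheta)$. Jensen's inequality and $\Pr(\mathcal E)\geq1/2$ now give
\[
p_\theta(y)\leq\bar p(y):=6e^{d/2}\int_{\mathcal Q}p_{\theta'}(y)\,\bar\varphi(\theta')\,d\theta'\qquad\text{for all }\theta\in\Theta .
\]
Each $p_{\theta'}$ is a probability density, and $\int\bar\varphi=(1+\sqrt{2/\pi})^d\leq2^d$. Hence
\begin{equation}\label{eq:envelope}
\int\bar p\,d\mu\leq6e^{d/2}2^d .
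\end{equation}

\textit{Volume bound.} By Lemma~\ref{lem:family}(c), the set of $\theta\in\Theta$ with $\|\hat\rho(y)-\rho_\theta\|_1\leq\epsilon$ lies in a ball of radius $\gamma\sqrt d/100$. Its volume is at most $(\sqrt{2\pi e}\,\gamma/100)^d\leq(\gamma/24)^d$. By Lemma~\ref{lem:family}(b), $\rho_\theta^{\otimes T}\leq2(R_\theta/Z_\theta)^{\otimes T}$, so on input $\rho_\theta^{\otimes T}$ the record has density at most $2\bar p$. Averaged over uniform $\theta\in\Theta$, the success probability is therefore at most
\[
\frac2{(2\gamma)^d}\left(\frac\gamma{24}\right)^d\int2\bar p\,d\mu\leq24\left(\frac{\sqrt e}{24}\right)^d\leq e^{-d}.
\]
Some $\theta\in\Theta$ does no better than the average, and $d\geq D^2/\ell^{4M}$.
\end{proof}

\subsection{Homodyne shadows}

For the matching upper bound, we use the local homodyne shadows of Refs.~\cite{Gandhari,Becker}. On every mode of every copy, choose $\phi\in[0,\pi)$ uniformly and measure $X_\phi=\hat x\cos\phi+\hat p\sin\phi$. To the outcome $x$, assign the truncated matrix of pattern functions
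\begin{equation}\label{eq:snapshot}
F(x,\phi)=\frac12\int_{\mathbb R}|k|\,e^{-ikx}\,P_Ne^{ikX_\phi}P_N\,dk .
\end{equation}
The snapshot of a copy is the tensor product of these matrices over its $M$ modes, and the shadow $\sigma_T$ is the average of $T$ snapshots. Weyl's inversion formula in polar coordinates gives $\E\sigma_T=\rho$ for $\rho\in\mathcal S$. Reference~\cite{Gandhari} relies on the estimate $\|F\|_2^2=\mathcal O(N^{7/3})$ from the statistical literature~\cite{AGG}. We need the exponent $2$, and include the short proof for completeness.

\begin{theorem}\label{thm:homodyne}
For all $M$, $N$, $\epsilon$ and $\rho\in\mathcal S$, a homodyne shadow of size $T\geq3\cdot256^MD^3/\epsilon^2$ satisfies $\Pr(\|\sigma_T-\rho\|_1\leq\epsilon)\geq2/3$.
\end{theorem}
\begin{proof}
Split the integral~\eqref{eq:snapshot} at $|k|=3\sqrt N$. The inner part is $P_Ng(X_\phi-x)P_N$ for a function $g$ with $\|g\|_2^2=9\pi N^{3/2}$, by Plancherel's theorem. We have $P_N\leq e(N+1)\tau_N$, and the quadrature density of $\tau_N$ is at most $(2\pi N)^{-1/2}$. The squared Hilbert--Schmidt norm of the inner part is thus at most
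\[
\Tr\left[P_N|g(X_\phi-x)|^2\right]\leq3\sqrt N\,\|g\|_2^2=27\pi N^2 .
\]
For the outer part, $P_N\leq2^N\tau_1$ gives
\[
\|P_Ne^{ikX_\phi}P_N\|_2^2\leq4^N\Tr\left[\tau_1e^{ikX_\phi}\tau_1e^{-ikX_\phi}\right]=\tfrac13\,4^Ne^{-k^2/6}.
\]
The outer part therefore has norm at most $6\cdot2^Ne^{-3N/4}\leq6$. Altogether $\|F\|_2\leq16N$, so
\[
\E\|\sigma_T-\rho\|_1^2\leq D\,\E\|\sigma_T-\rho\|_2^2\leq256^MD^3/T .
\]
Markov's inequality completes the proof.
\end{proof}

\begin{corollary}\label{cor:optimal}
In the regime~\eqref{eq:regime}, the least number of copies with which a Gaussian protocol learns every state in $\mathcal S$ to trace-norm error $\epsilon$, with probability at least $2/3$, lies between $\ell^{-25M}D^3/\epsilon^2$ and $\lceil3\cdot256^MD^3/\epsilon^2\rceil$.
\end{corollary}

Compared with unrestricted measurements, Gaussian protocols thus lose a factor of order at least $(N/\ell^{25})^M$ in this regime. For one mode and $\epsilon$ an inverse power of $N$, the factor is nearly linear in $N$. When $N\geq2\ell^{25}$, it is exponential in the number of modes.

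\section{Non-Gaussian Resources}\label{sec:assisted}

The very small success probability in Theorem~\ref{thm:main} makes the bound stable under a large amount of non-Gaussian help. An \textit{assisted protocol} is a hybrid protocol connected to an unrestricted quantum processor, which initially has no information about the state. The two exchange classical messages freely, and may also use the following operations, chosen on the basis of the classical record.
\begin{enumerate}
\item \textit{Readout.} An arbitrary channel consumes any set of modes and delivers $k\geq1$ qubits to the processor.
\item \textit{Injection.} The processor hands over $k\geq1$ qubits, encoded in the lowest $2^k$ Fock levels of a new mode.
\end{enumerate}
The protocol has \textit{cost} at most $Q$ if the values of $k$ sum to at most $Q$ in every run. For example, a single-photon source costs $1$, and a photon counter with $2^k$ outcomes placed anywhere in the circuit costs $k$. An arbitrary single-mode gate truncated to $2^k$ levels costs $2k$.

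We bound such protocols by replacing each quantum message with noise, a standard argument for quantum advice~\cite{Aaronson}.

\begin{theorem}\label{thm:assisted}
Assume Eqs.~\eqref{eq:regime} and~\eqref{eq:budget}. For every assisted protocol of cost at most $Q$, there is a state $\rho\in\mathcal S$ on which
\[
\Pr\bigl(\|\hat\rho-\rho\|_1\leq\epsilon\bigr)\leq32^Q\exp\bigl(-D^2/\ell^{4M}\bigr).
\]
\end{theorem}
\begin{proof}
For maps, write $\mathcal N\preceq\mathcal N'$ if $\mathcal N'-\mathcal N$ is completely positive. Let $K=2^k$. The completely depolarizing channel on $k$ qubits is the uniform average of $K^2$ Pauli conjugations, one of which is the identity. A readout $\mathcal N$ therefore satisfies $\mathcal N\preceq K^2\mathcal R$, where $\mathcal R$ discards the modes and gives the processor a maximally mixed state. For an injection, the same observation and $P_K\leq e(K+1)\tau_K$ give $\mathcal N\preceq eK(K+1)\mathcal R'$, where $\mathcal R'$ discards the qubits and prepares the Gaussian state $\tau_K$. Both factors are at most $K^5=32^k$.

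Replace every readout by $\mathcal R$ and every injection by $\mathcal R'$. The order $\preceq$ is preserved under tensoring with an identity and under composition with completely positive maps. Along every classical history the factors multiply to at most $32^Q$. On any input, the original protocol thus succeeds with at most $32^Q$ times the probability of the modified one.

In the modified protocol, the processor communicates only classically. It can be replaced by a classical controller that samples each message from its conditional distribution given the earlier messages. The modified protocol is then hybrid, and Theorem~\ref{thm:main} applies.
\end{proof}

\begin{corollary}\label{cor:threshold}
Assume Eq.~\eqref{eq:regime}. If $Q\leq D^2/\ell^{5M}$, the bounds of Corollary~\ref{cor:optimal} also hold for assisted protocols of cost at most $Q$. If $Q\geq D^2\log_2(5/\epsilon)+1$, then $\mathcal O(D^2/\epsilon^2)$ copies suffice.
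\end{corollary}
\begin{proof}
In the first case, the probability in Theorem~\ref{thm:assisted} is below $2/3$. In the second, use one readout that performs the joint measurement of Ref.~\cite{OW} at error $\epsilon/2$ and rounds the estimate to an $(\epsilon/2)$-net of $\mathcal S$. By a volume comparison, there is such a net with at most $(5/\epsilon)^{D^2}$ elements.
\end{proof}

For fixed $M$, the sample complexity therefore falls from cubic to quadratic in $D$ as the cost changes by a power of $\ell$. The second part of the corollary uses a readout that acts on many modes. If each readout must act on a single mode, sending $\mathcal O(D^2/\epsilon^2)$ copies to the processor costs $\mathcal O(D^2\ell/\epsilon^2)$. This matches our threshold up to logarithms when $1/\epsilon$ is a power of $\log D$, and leaves a gap at higher precision.

\section{Outlook and Conclusions}\label{sec:outlook}

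For a fixed number of modes and in the regime~\eqref{eq:regime}, we have determined the worst-case cost of trace-norm tomography with Gaussian optics up to logarithmic factors (Corollary~\ref{cor:optimal}). Global measurement bases, interference between copies, quantum memory and feed-forward together save at most such factors over local homodyne shadows. A larger saving requires non-Gaussian devices whose combined output is nearly as long as a description of the state (Corollary~\ref{cor:threshold}).

These statements are asymptotic. We have not optimized the constants or the powers of $\ell$, and the lower bound is not informative at the cutoffs of present experiments. Our proof also does not reach constant $\epsilon$, because the Park--Pham theorem and the size of the shields each force the perturbation to be logarithmically weak. The right non-Gaussian threshold for single-mode devices at high precision is likewise unresolved.

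Finally, our hard states have full rank on the truncated space. For states of rank $r$, joint and single-copy measurements need $\Theta(Dr/\epsilon^2)$ and $\Theta(Dr^2/\epsilon^2)$ copies, respectively~\cite{Nayak}. It would be interesting to know whether a Gaussian protocol can beat the single-copy rate at low rank, by using some copies of the unknown state as its non-Gaussian resource.

\appendix
\section{Properties of the Hard States}\label{app:family}

Here we prove Lemma~\ref{lem:family}.

\textit{Truncation.} By Eq.~\eqref{eq:Toperator}, on each mode $B_a^2$ is $1/(4n)$ times a displaced thermal state. Its thermal occupation is $\bar n=(n-1)^2/(4n)\leq n/4$, and its coherent amplitude satisfies $|\alpha|^2\leq9n$. In such a state, the mean of $(1+s)^{\hat n}$ is
\[
\frac1{1-s\bar n}\exp\left(\frac{s|\alpha|^2}{1-s\bar n}\right),
\]
which is at most $e^{13}$ at $s=1/n$. Since $(1+1/n)^{-N}\leq2^{-N/n}\leq2^{-40\ell}$, Markov's inequality and a union bound over the modes give
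\[
\|(1-P)B_a\|_\infty^2\leq\Tr[(1-P)B_a^2]\leq Me^{13}2^{-40\ell}\leq e^{-24\ell}.
\]
For $|\theta|_\infty\leq1$, it follows that $\|A_\theta-PA_\theta P\|_\infty\leq2de^{-12\ell}\leq e^{-9\ell}$. Likewise, $\Tr[(1-P)\tau]\leq M2^{-40\ell}\leq e^{-9\ell}$. As $P$ commutes with $\tau$,
\begin{equation}\label{eq:truncation}
\|R_\theta-PR_\theta P\|_1\leq2e^{-9\ell}.
\end{equation}

\textit{The set $\Theta$.} Let $\Theta$ consist of those $\theta\in[-\gamma,\gamma]^d$ with
\[
\|PA_\theta P\|_\infty\leq4\gamma\sqrt\ell,\qquad |Z_\theta-1|\leq\epsilon .
\]
Draw $\theta$ uniformly from the cube. Since $\sum_a(PB_aP)^2\leq1$, the matrix Hoeffding inequality~\cite[Theorem~1.3]{Tropp} gives $\Pr(\|PA_\theta P\|_\infty\geq x)\leq2De^{-x^2/(8\gamma^2)}$. The first condition thus fails with probability at most $2e^{-\ell}$.

Next, $0\leq\Tr(\tau B_a)\leq\|W_\tau\|_\infty\|b_a\|_1\leq1/d$. Hence $Z_\theta-1$ has mean zero and variance at most $\gamma^2/d$. By Chebyshev's inequality and $n\geq\ell$, the second condition fails with probability at most $\ell(c_2n)^{-2M}\leq1/4$. So $\Theta$ fills at least half of the cube.

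For $\theta\in\Theta$, we have $\|A_\theta\|_\infty\leq4\gamma\sqrt\ell+e^{-9\ell}\leq5\gamma\sqrt\ell\leq1/16$. Thus $R_\theta\geq0$ and $\rho_\theta\in\mathcal S$, which proves (a). Furthermore,
\[
P(1+A_\theta)P\leq1+PA_\theta P\leq(1+2e^{-9\ell})(1+A_\theta).
\]
Conjugating by $\tau^{1/2}$ and using $\Tr(PR_\theta P)\geq Z_\theta-2e^{-9\ell}$ proves (b).

\textit{Separation.} We claim that, for a universal $c_3\in(0,1)$ and all $\theta\in\mathbb R^d$,
\begin{equation}\label{eq:weighted}
\Tr\bigl[\tau^{1/2}A_\theta\tau^{1/2}A_\theta\bigr]\geq c_3^M|\theta|^2/d .
\end{equation}
The real symmetric matrix $\Tr[\tau^{1/2}B_a\tau^{1/2}B_{a'}]$ is the $M$th tensor power of its single-mode version, so it suffices to treat $M=1$. Write $A=A_\theta$ and $f=f_\theta$, with $\theta\neq0$. The Weyl symbols of $\hat xA$ and $\hat pA$ are $xf+\frac i2\partial_pf$ and $pf-\frac i2\partial_xf$. Since $\hat n\leq(\hat x^2+\hat p^2)/2$,
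\[
\Tr(A\hat nA)\leq\frac1{4\pi}\int\Bigl(|z|^2f^2+\tfrac14|\nabla f|^2\Bigr)dz .
\]
The Cauchy--Schwarz inequality and $\sum_ab_a\leq2$ give
\[
f^2\leq2\sum_a\theta_a^2b_a,\qquad |\nabla f|^2\leq8n^2\sum_a\theta_a^2|z-a|^2b_a .
\]
We have $\int|z-a|^2b_a=\pi/n^2$, and $|a|^2\leq18n$ gives $\int|z|^2b_a\leq19\pi$. Together with Eq.~\eqref{eq:gram}, these imply
\[
\Tr(A\hat nA)\leq10|\theta|^2\leq20\pi n\Tr A^2 .
\]
The $j$th eigenvalue of $\tau_n$ is at least $e^{-j/n}/(2n)$. Apply Jensen's inequality to the probability weights $|A_{jk}|^2/\Tr A^2$, under which $(j+k)/2$ has mean $\Tr(A\hat nA)/\Tr A^2$. This yields
\[
\Tr\bigl[\tau_n^{1/2}A\tau_n^{1/2}A\bigr]\geq\frac1{2n}\sum_{j,k}|A_{jk}|^2e^{-(j+k)/(2n)}\geq\frac{e^{-20\pi}}{2n}\Tr A^2\geq\frac{e^{-20\pi}}{4\pi}\frac{|\theta|^2}{n^2},
\]
which proves Eq.~\eqref{eq:weighted} with $c_3=e^{-20\pi}/(4\pi)$.

For $\theta\in\Theta$, Eq.~\eqref{eq:truncation} and $|Z_\theta-1|\leq\epsilon$ give $\|R_\theta-\rho_\theta\|_1\leq\epsilon+4e^{-9\ell}\leq2\epsilon$. If $\theta,\theta'\in\Theta$ and $\|\rho_\theta-\rho_{\theta'}\|_1\leq2\epsilon$, then $\|R_\theta-R_{\theta'}\|_1\leq6\epsilon$. By Eq.~\eqref{eq:weighted}, H\"older's inequality and (a),
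\[
c_3^M\frac{|\theta-\theta'|^2}d\leq\Tr\bigl[(R_\theta-R_{\theta'})A_{\theta-\theta'}\bigr]\leq60\,\epsilon\gamma\sqrt\ell=60\,c_2^M\gamma^2 .
\]
Choosing $c_2=10^{-6}c_3$ proves (c).

\begin{thebibliography}{99}
\bibitem{OW} R.~O'Donnell and J.~Wright, \textit{Efficient quantum tomography}, Proc.\ STOC (2016).
\bibitem{Haah} J.~Haah, A.~W.~Harrow, Z.~Ji, X.~Wu, and N.~Yu, \textit{Sample-optimal tomography of quantum states}, IEEE Trans.\ Inf.\ Theory \textbf{63}, 5628 (2017).
\bibitem{CHLLS} S.~Chen, B.~Huang, J.~Li, A.~Liu, and M.~Sellke, \textit{When does adaptivity help for quantum state learning?}, Proc.\ FOCS (2023), arXiv:2206.05265.
\bibitem{Weedbrook} C.~Weedbrook \textit{et al.}, \textit{Gaussian quantum information}, Rev.\ Mod.\ Phys.\ \textbf{84}, 621 (2012).
\bibitem{Lvovsky} A.~I.~Lvovsky and M.~G.~Raymer, \textit{Continuous-variable optical quantum-state tomography}, Rev.\ Mod.\ Phys.\ \textbf{81}, 299 (2009).
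\bibitem{Gandhari} S.~Gandhari, V.~V.~Albert, T.~Gerrits, J.~M.~Taylor, and M.~J.~Gullans, \textit{Precision bounds on continuous-variable state tomography using classical shadows}, arXiv:2211.05149.
\bibitem{HKP} H.-Y.~Huang, R.~Kueng, and J.~Preskill, \textit{Predicting many properties of a quantum system from very few measurements}, Nat.\ Phys.\ \textbf{16}, 1050 (2020).
\bibitem{Becker} S.~Becker, N.~Datta, L.~Lami, and C.~Rouz\'e, \textit{Classical shadow tomography for continuous variables quantum systems}, arXiv:2211.07578.
\bibitem{Yang} R.~Yang, X.~Sun, and H.~Zhou, \textit{Practical homodyne shadow estimation}, arXiv:2512.13146.
\bibitem{CLL} S.~Chen, J.~Li, and A.~Liu, \textit{An optimal tradeoff between entanglement and copy complexity for state tomography}, Proc.\ STOC (2024).
\bibitem{Nayak} A.~Nayak and X.~Zhou, \textit{Optimal low-rank quantum state tomography with bounded-sample joint measurements}, arXiv:2609.10514, and references therein.
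\bibitem{Mele} F.~A.~Mele \textit{et al.}, \textit{Learning quantum states of continuous variable systems}, arXiv:2405.01431.
\bibitem{Chen26} S.~Chen, F.~A.~Mele, M.~Fanizza, A.~Li, Z.~Mann, H.-Y.~Huang, Y.~Chen, and J.~Preskill, \textit{What resources are needed for optimal learning of bosonic Gaussian states?}, arXiv:2603.18136.
\bibitem{ChenOpt} S.~Chen, M.~Fanizza, F.~Girardi, L.~Lami, F.~A.~Mele, M.~Walter, and F.~Witteveen, \textit{Optimal tomography of bosonic and fermionic Gaussian states}, arXiv:2607.11847.
\bibitem{Mari} A.~Mari and J.~Eisert, \textit{Positive Wigner functions render classical simulation of quantum computation efficient}, Phys.\ Rev.\ Lett.\ \textbf{109}, 230503 (2012).
\bibitem{Eisert} J.~Eisert, S.~Scheel, and M.~B.~Plenio, \textit{Distilling Gaussian states with Gaussian operations is impossible}, Phys.\ Rev.\ Lett.\ \textbf{89}, 137903 (2002).
\bibitem{Giedke} G.~Giedke and J.~I.~Cirac, \textit{Characterization of Gaussian operations and distillation of Gaussian states}, Phys.\ Rev.\ A \textbf{66}, 032316 (2002).
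\bibitem{Niset} J.~Niset, J.~Fiur\'a\v{s}ek, and N.~J.~Cerf, \textit{No-go theorem for Gaussian quantum error correction}, Phys.\ Rev.\ Lett.\ \textbf{102}, 120501 (2009).
\bibitem{Wunsche} A.~W\"unsche, \textit{Displaced Fock states and their connection to quasiprobabilities}, Quantum Opt.\ \textbf{3}, 359 (1991).
\bibitem{Reid} M.~D.~Reid, \textit{Monogamy inequalities for the Einstein-Podolsky-Rosen paradox and quantum steering}, Phys.\ Rev.\ A \textbf{88}, 062108 (2013).
\bibitem{Lami} L.~Lami, C.~Hirche, G.~Adesso, and A.~Winter, \textit{Schur complement inequalities for covariance matrices and monogamy of quantum correlations}, Phys.\ Rev.\ Lett.\ \textbf{117}, 220502 (2016).
\bibitem{ParkPham} J.~Park and H.~T.~Pham, \textit{A proof of the Kahn--Kalai conjecture}, J.\ Amer.\ Math.\ Soc.\ \textbf{37}, 235 (2024).
\bibitem{ALWZ} R.~Alweiss, S.~Lovett, K.~Wu, and J.~Zhang, \textit{Improved bounds for the sunflower lemma}, Ann.\ of Math.\ \textbf{194}, 795 (2021).
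\bibitem{KZ} A.~Kupavskii and D.~Zakharov, \textit{Spread approximations for forbidden intersections problems}, Adv.\ Math.\ \textbf{445}, 109653 (2024).
\bibitem{Aharonov} D.~Aharonov, \textit{Quantum to classical phase transition in noisy quantum computers}, Phys.\ Rev.\ A \textbf{62}, 062311 (2000).
\bibitem{Tropp} J.~A.~Tropp, \textit{User-friendly tail bounds for sums of random matrices}, Found.\ Comput.\ Math.\ \textbf{12}, 389 (2012).
\bibitem{AGG} L.~M.~Artiles, R.~D.~Gill, and M.~I.~Gu\c{t}\u{a}, \textit{An invitation to quantum tomography}, J.\ R.\ Stat.\ Soc.\ B \textbf{67}, 109 (2005).
\bibitem{Aaronson} S.~Aaronson, \textit{Limitations of quantum advice and one-way communication}, Theory Comput.\ \textbf{1}, 1 (2005).
\end{thebibliography}

\end{document}
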